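# Tameness as a structural hypothesis in optimal control: open dense sets of times, but not full measure

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider optimal control problems whose data are semialgebraic or, more generally, globally subanalytic. The controls may be unbounded and subject to mixed constraints, and no growth condition or constraint qualification is imposed. If such a problem has a solution, we prove that it has one which is real analytic on an open dense set of times. Strict local solutions are of this kind, as are all local solutions of strictly convex problems. For smooth data and a fixed control set, the maximum principle then holds locally on that set.

We also prove a converse. For one fixed polynomial control-affine system, every summable function vanishing on an open dense set is a component of the only control joining two suitable points. For a related polynomial system, not affine in the control, every closed nowhere dense set occurs as the set of times near which the maximum principle fails. Finally, a polynomial system with one bounded input shows that the singular set in Sussmann's regularity theorem can have nearly full measure.

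## 1 Regularity and its limits

### 1.1 The problem

On a prescribed interval $[0,T]$, consider the system
$$\dot x(t)=f(t,x(t),u(t)),\qquad (t,x(t),u(t))\in\mathcal C\quad\text{a.e.},\tag{1}$$
where $\mathcal C\subset[0,T]\times\mathbb R^n\times\mathbb R^m$. A *process* is a pair $(x,u)$ satisfying (1), with $x$ absolutely continuous, $u$ measurable, and the running cost $L(t,x,u)$ summable along it. The problem is to minimize
$$\ell(x(0),x(T))+\int_0^TL(t,x(t),u(t))\,dt$$
over the processes with $(x(0),x(T))\in S$. A *local solution* is optimal among the competitors whose state is near its own in $W^{1,1}$. It is *strict* if all the other competitors in some such neighborhood cost more.

We speak of the *classical case* when $\mathcal C=[0,T]\times\mathbb R^n\times U$ and $f,L,D_xf,D_xL$ are continuous on $[0,T]\times\mathbb R^n\times\mathbb R^m$. Put $H=\langle p,f\rangle-\lambda_0L$. The maximum principle *holds on an interval* for $(x_*,u_*)$ if there are $\lambda_0\in\{0,1\}$ and an absolutely continuous $p$, not both zero, such that almost everywhere on that interval
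$$-\dot p=D_xH(t,x_*,p,u_*),\qquad H(t,x_*,p,u)\le H(t,x_*,p,u_*)\quad\forall u\in U.$$
The *exceptional set* consists of the times in $(0,T)$ having no neighborhood on which it holds.

For a local solution, the principle holds wherever $u_*$ is bounded [6, Theorem 1.1], [7], but it can fail otherwise [1], [8]. Clarke [6] distinguishes two remedies. One is to assume something about the solution. The other is to impose a structural hypothesis on the data, such as
$$\|D_xf\|\le c|f|+d(t).\tag{2}$$
He observes that structural hypotheses yielding regularity, and with it the necessary conditions, go back to Tonelli in the calculus of variations but are scarce in optimal control.

Tonelli's theorem needs no condition like (2). For a smooth, convex and coercive Lagrangian, a minimizer is locally Lipschitz off a closed null set [9], and every closed null set can occur [12]. Clarke and Vinter extended the theorem to linear dynamics [11], and showed that the set is countable for scalar problems with polynomial Lagrangians [10]. For nonlinear dynamics, the boundedness theorems of [15] and [18] require growth conditions and exclude abnormal minimizers.

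A second line of work begins with Sussmann [16]. For analytic systems affine in one bounded input, he proved that any reachable point can be reached by a control which is analytic on an open dense set. He asked how much more regularity can be obtained in general. He later proved the analogous theorem for analytic sub-Riemannian minimizers [17]; we recall that he has also announced a version for compact subanalytic control sets. For generic single-input systems, time-optimal controls are smooth off a countable set [3].

### 1.2 A structural hypothesis

A set is *tame* if it is globally subanalytic. This means that it is obtained by finitely many unions, complements, products and projections from semialgebraic sets and from graphs of analytic functions restricted to compact boxes. A map is tame if its graph is.

**Hypothesis (T).** For each $R$, the graph of $(f,L)$ over $\{(t,x,u)\in\mathcal C:|x|\le R\}$ is tame.

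This holds if $f$ and $L$ are polynomials in $u$ with coefficients analytic in $(t,x)$, and $\mathcal C$ is described by finitely many equations and inequalities of the same kind. The hypothesis requires neither continuity of the data nor closedness of $\mathcal C$, and it places no restriction on $\ell$ or $S$.

We call a process *densely analytic* if, after changing $u$ on a null set, both $x$ and $u$ are real analytic on an open dense subset of $[0,T]$. We call the problem *strictly convex* if the sections $\mathcal C(t,x)$ are convex, $f$ is affine and $L$ strictly convex in $u$ on them, and $L$ is bounded below on bounded sets.

**Theorem 1.1**

*Assume* (T).

(a) *For every process $(x_*,u_*)$ and $\varepsilon>0$, there is a densely analytic process $(x,u)$ with the same endpoints, the same cost, and $\|\dot x-\dot x_*\|_{L^1}<\varepsilon$. In particular, a problem with a solution has a densely analytic solution.*

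(b) *A local solution is itself densely analytic if it is strict, or if the problem is strictly convex.*

(c) *In the classical case, the exceptional set of a densely analytic local solution is nowhere dense.*

For systems on $\mathbb R^n$, part (a) contains the theorem of [16], and part (b) that of [17]. Unbounded controls can be admitted because tameness supplies an estimate like (2), away from a set of lower dimension and after a change of feedback and of time (Lemma 3).

### 1.3 The converse

The results recalled above might suggest that the open dense set has full measure, at least for polynomial data. In fact a component of the optimal control can be prescribed arbitrarily off any open dense set.

**Theorem 1.2**

*There is a system*
$$\dot x=f_0(x)+\sum_{i=1}^{17}u_if_i,\qquad x\in\mathbb R^{39},\tag{3}$$
*with $f_0$ polynomial and $f_1,\dots,f_{17}$ constant, which has the following property. Let $\varphi\in L^1(0,1)$ vanish a.e. on some open dense subset of $(0,1)$. Then there are points $x_0,x_1$ such that exactly one summable control steers $x_0$ to $x_1$. It does so in time $1$, and it satisfies $u_1=\varphi$ and $|u_i|\le1$ for $i\ge2$.*

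Thus every measurable function with values in $[-1,1]$ agrees, off a set of arbitrarily small measure, with the first component of a unique time-optimal control of (3) for the control set $[-1,1]^{17}$. Sussmann [16] obtained arbitrary controls with $C^\infty$ systems built from the given control. Here the system is polynomial and fixed, and only the endpoints vary.

**Corollary 1.3**

*A relatively closed set $K\subset(0,1)$ is the exceptional set of the unique solution of some problem with polynomial $f,L$ and $U=\mathbb R^m$ if and only if it is nowhere dense. All these sets are obtained by varying the endpoints for one polynomial system, not affine in $u$, with $L=|u|^2$.*

Full measure already fails in the setting of [16].

**Theorem 1.4**

*For each $\varepsilon\in(0,1)$, there are a polynomial system $\dot x=f_0(x)+uf_1$ on $\mathbb R^{17}$, with scalar control $|u|\le1$, and two points with the following properties. The first point can be steered to the second, necessarily in time $1$. Every control that does so is discontinuous on a set of measure greater than $1-\varepsilon$, however it is changed on a null set.*

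Section 2 proves Theorem 1.1. Section 3 proves Theorem 1.2 and its corollary, and Section 4 proves Theorem 1.4.

## 2 Trajectories of tame systems

### Tame sets

In this section a *box* is bounded and open, and a *cube* is a set $(0,1)^d$ with $d\ge0$. We use three known facts. The first two can be found in [13]. The third is the cellular form of the Yomdin–Gromov lemma, proved by Binyamini and Novikov [2].

**(F1)** Closures, compositions, inverses and derivatives of tame objects are tame, and tame maps are Borel. Dimension is not increased by closure or by tame maps. A tame subset of $\mathbb R^d$ with empty interior has dimension less than $d$, as does the boundary of any tame subset of $\mathbb R^d$. A tame set of dimension $d$ is a $d$-dimensional analytic submanifold outside a closed tame set of smaller dimension.

**(F2)** (Analytic cell decomposition.) Let $Q\subset\mathbb R^d\times\mathbb R^k$ be tame, and let $\Xi$ be a tame map on $Q$. There is a closed tame $Z\subset\mathbb R^d$ of dimension less than $d$ such that, over any box $B$ missing $Z$, the set $Q$ is a finite disjoint union of sets
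$$\{(y,\psi_i(y,\eta)):y\in B,\ \eta\in(0,1)^{e_i}\},\qquad d+e_i\le\dim Q.$$
Here $\psi_i$ is tame, analytic and injective in $\eta$, and $\Xi(y,\psi_i(y,\eta))$ is analytic.

**(F3)** A bounded tame subset of $\mathbb R^k$ is the union of the images of finitely many tame $C^1$ maps with bounded derivatives. Each is defined on a product of $k$ factors equal to $(0,1)$ or $\{0\}$. Its $i$th component depends only on the first $i$ variables, and is strictly increasing in the $i$th.

An arc in a box $B\subset\mathbb R^d$ is *generic* if none of its restrictions to open subintervals lies in a tame set of dimension less than $d$. Given such a set $Z$, some point of a generic arc is outside $\overline Z$. We may therefore pass to a subinterval, and to a smaller box whose closure misses $\overline Z$. We call this *shrinking*.

**Lemma 1.** *Let $\gamma$ be a locally absolutely continuous arc in an open set $V\subset\mathbb R^N$, and let $d$ be the least dimension of a tame set containing a subarc. Then on some subinterval $\gamma=\iota\circ\gamma'$, where $\iota:B\to V$ is a tame analytic embedding of a box in $\mathbb R^d$, and $\gamma'$ is generic and locally absolutely continuous.*

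*Proof.* Take a tame set of dimension $d$ containing a subarc. By (F1) and the choice of $d$, this set is an analytic manifold near some point of the subarc. Let $\iota$ be a local parametrization there, restricted to a relatively compact box. Genericity follows again from the choice of $d$. ∎

### Models

Adjoin the time and the accumulated cost to the state, so that $z=(t,x,x^0)$ and
$$\dot z=F(z,u):=(1,f,L).$$
We write $(z,u)\in\mathcal C$ for the constraint, and call the solutions *trajectories*. Restricting $x$ to a large ball, we may suppose that $\mathcal C$ and $F$ are tame. Fix a trajectory $(z,u)$ and an open interval $J\subset(0,T)$.

A *model* consists of an open interval $I\subset J$, a box $V\subset\mathbb R^N$, a finite disjoint union $\Omega$ of cubes, and tame analytic maps
$$\Pi:V\to\mathbb R^{n+2},\qquad X:V\times\Omega\to\mathbb R^N,\qquad \mathbf u:V\times\Omega\to\mathbb R^m,$$
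subject to two conditions.

1. For all $y\in V$, the map $\mathbf u(y,\cdot)$ is injective, and for all $\omega\in\Omega$,
$$(\Pi(y),\mathbf u(y,\omega))\in\mathcal C,\qquad D\Pi(y)X(y,\omega)=F(\Pi(y),\mathbf u(y,\omega)).$$
2. There are a locally absolutely continuous $\gamma:I\to V$ and a measurable $\omega:I\to\Omega$ such that $z=\Pi\circ\gamma$ and, almost everywhere, $\dot\gamma=X(\gamma,\omega)$ and $u=\mathbf u(\gamma,\omega)$.

Note that $X$ never vanishes, since the first component of $F$ is $1$.

Models exist. To see this, apply Lemma 1 to $z$, and then apply (F2) to
$$Q=\{(y,u):(\iota(y),u)\in\mathcal C,\ F(\iota(y),u)\in\operatorname{range}D\iota(y)\},\qquad \Xi=D\iota(y)^{-1}F(\iota(y),u).$$
The pair $(\gamma'(t),u(t))$ lies in $Q$ for almost every $t$. After shrinking, we may take $\Pi=\iota$ and, on the $i$th cube, $\mathbf u=\psi_i$ and $X=\Xi(y,\psi_i)$.

By injectivity, the cubes of a model have dimension at most $m$. Its *count* is $(c_m,\dots,c_0)$, where $c_d$ is the number of cubes of dimension $d$. Counts are well ordered lexicographically.

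**Lemma 2.** *Consider a model of least count. Let $\chi$ be a tame analytic function on $V\times\Omega$ with $\chi(\gamma(t),\omega(t))=0$ a.e., and let $\iota:B\to V$ be given by Lemma 1 for $\gamma$. Then, for every $\omega\in\Omega$, the field $X(\cdot,\omega)$ is tangent to $\iota(B)$ and $\chi(\cdot,\omega)$ vanishes on $\iota(B)$.*

*Proof.* For each cube $\Omega_j$ put
$$Q_j=\{(y,\omega)\in B\times\Omega_j:X(\iota(y),\omega)\in\operatorname{range}D\iota(y),\ \chi(\iota(y),\omega)=0\}.$$
This tame set is defined by analytic equations in the connected manifold $B\times\Omega_j$. It is therefore either the whole manifold or of smaller dimension. Almost every $(\gamma'(t),\omega(t))$ lies in some $Q_j$.

Suppose that some $Q_j$ have smaller dimension. Apply (F2) to these and shrink. Each corresponding cube is replaced by finitely many cubes, possibly none, of strictly lower dimension. Keep the other cubes unchanged. The maps $\Pi\circ\iota$, $D\iota^{-1}X$ and $\mathbf u$, composed with the new parametrizations, form a model on the shrunken box. Its count is smaller, a contradiction. ∎

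Among the models of least count, we now fix one with least $N$. It has two further properties.

First, $\gamma$ is generic. Otherwise Lemma 2, with $\chi=0$, would give a model with the same cubes on a box of smaller dimension.

Second, after shrinking, *the Lie algebra generated by the fields $X(\cdot,\omega)$ has rank $N$ throughout $V$.* To prove this, let $r$ be its maximal rank, and choose $r$ brackets that are independent at some point. They are dependent only on a tame set of dimension less than $N$, which we avoid by shrinking. They then span an involutive analytic distribution containing all the fields. If $r<N$, the Frobenius theorem gives an analytic first integral with nonzero differential near a point of the arc. It is constant along a subarc, contrary to genericity.

### The structural estimate

The derivative $D_yX(\gamma(t),\omega(t))$ need not be summable, so we cannot yet linearize along $\gamma$. The next lemma removes this obstacle. Put $e=X/|X|$.

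**Lemma 3.** *After shrinking, there are a constant $c$ and $C^1$ maps $w_t:V\to\Omega$, measurable in $t$, such that for almost every $t$,*
$$w_t(\gamma(t))=\omega(t),\qquad \|Dw_t\|\le c,\qquad \big\|D_y[e(y,w_t(y))]\big\|\le c.$$

Thus the field $v_t(y)=|\dot\gamma(t)|\,e(y,w_t(y))$, which has $\gamma$ as an integral curve, satisfies $\|Dv_t\|\le c|v_t|$. This is Clarke's condition (2).

*Proof.* For each cube $\Omega_j$, apply (F3) to the bounded tame set
$$\{(y,\omega,e(y,\omega)):y\in V,\ \omega\in\Omega_j\}.$$
Each resulting map is injective and has the form $(s,\eta)\mapsto(\phi(s),\phi_1(s,\eta),\phi_2(s,\eta))$. Here $s$ denotes the first $N$ variables, and $\phi$ is itself injective.

The boundaries of the images of the maps $\phi$, and their sets of critical values, are tame sets of dimension less than $N$. Shrink so as to avoid them. For each $\phi$, either its image misses $V$, or $\phi^{-1}$ is defined and $C^1$ near $\overline V$.

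For each $t$, take the first of the finitely many maps whose image contains $(\gamma(t),\omega(t),e(\gamma(t),\omega(t)))$. Let $\eta(t)$ be the corresponding parameter, which is measurable by (F1). Put $w_t(y)=\phi_1(\phi^{-1}(y),\eta(t))$. Then $e(y,w_t(y))=\phi_2(\phi^{-1}(y),\eta(t))$, and the bounds follow. ∎

### Local modification

**Lemma 4.** *Let $[t_0,t_1]\subset I$ with $t_0<t_1$, and let $\omega_1,\omega_2\in\Omega$. For small $\delta>0$ there is an absolutely continuous arc $z_\delta$ with these properties:*

- *it equals $z$ outside $(t_0,t_1)$;*
- *on $[t_0,t_1-\delta]$ it is a trajectory for some control;*
- *on $[t_1-\delta,t_1]$ it is the image under $\Pi$ of an integral curve of $Y=\frac12\big(X(\cdot,\omega_1)+X(\cdot,\omega_2)\big)$.*

*Moreover, $z_\delta\to z$ in $W^{1,1}$ as $\delta\to0$.*

*Proof.* A *variation* is a pair $(\alpha,\beta)$ of bounded measurable functions on $[t_0,t_1]$. The function $\alpha$ is scalar, and $\beta(t)$ lies in the Euclidean space of the cube containing $\omega(t)$. We require that $\beta(t)=0$ whenever $\omega(t)$ is outside some compact subset of $\Omega$, which may depend on $\beta$. Variations form a vector space. Consider
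$$\dot y=|\dot\gamma(t)|\,(1+\alpha(t))\,e\big(y,w_t(y)+\beta(t)\big),\qquad y(t_0)=\gamma(t_0).\tag{4}$$

Restrict $(\alpha,\beta)$ to a small neighborhood of $0$ in a finite-dimensional subspace, and $y$ to a thin tube around $\gamma$. The right side of (4) is then $C^1$ in $y$ and in the variation, with derivatives bounded by a multiple of $|\dot\gamma(t)|$. Indeed, at the times where $\beta$ can be nonzero, $w_t(y)+\beta(t)$ stays in a fixed compact subset of $\Omega$; at the other times Lemma 3 applies. The solution of (4) is therefore a $C^1$ function of the variation, with values in $W^{1,1}$. For the zero variation it is $\gamma$.

We claim that, for some finite-dimensional subspace, the endpoint $y(t_1)$ has surjective derivative at $0$. If not, some nonzero vector is orthogonal to its derivative in every direction. With this vector as terminal value, solve
$$\dot p=-|\dot\gamma|\,(D_ye+D_\omega e\,Dw_t)^{\mathsf T}p$$
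along $(\gamma,\omega)$. The coefficient is summable, so $p$ never vanishes. For every variation,
$$\int_{t_0}^{t_1}|\dot\gamma|\,\langle p,\alpha e+D_\omega e\,\beta\rangle\,dt=0.$$
Hence $\langle p,e\rangle=0$ and $(D_\omega e)^{\mathsf T}p=0$ a.e. Since $X=|X|e$, it follows that
$$\dot p=-D_yX(\gamma,\omega)^{\mathsf T}p,\qquad\langle p,X(\gamma,\omega)\rangle=0\quad\text{a.e.}$$

The arc $(\gamma,p)$ therefore defines a new model on $(t_0,t_1)$. Its box is the product of $V$ with a box containing the values of $p$. Its fields are $\widehat X=(X,-D_yX^{\mathsf T}p)$, while $\Pi$, $\mathbf u$ and the cubes are unchanged. In particular, its count is least.

Apply Lemma 2 to this model, with $\chi=\langle p,X\rangle$. We obtain a manifold containing a subarc of $(\gamma,p)$, to which every $\widehat X(\cdot,\omega)$ is tangent and on which every $\langle p,X(y,\omega)\rangle$ vanishes. For any vector field $W$ on $V$, the derivative of $\langle p,W(y)\rangle$ along $\widehat X(\cdot,\omega)$ is $\langle p,[X(\cdot,\omega),W](y)\rangle$. By induction, $p$ annihilates all iterated brackets at the points of this manifold. These brackets span $\mathbb R^N$, whereas $p(t)\ne0$. This proves the claim.

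Let $y_\delta$ be the point from which the flow of $Y$ reaches $\gamma(t_1)$ in time $\delta$. By the claim and the inverse function theorem, (4) has solutions ending at $y_\delta$ which tend to $\gamma$ in $W^{1,1}$ as $\delta\to0$. Denote the image of such a solution under $\Pi$ by $\zeta$, and the first component of $\zeta$ by $\vartheta$. For some measurable $\tilde u$ we have
$$\dot\zeta=\dot\vartheta\,F(\zeta,\tilde u),\qquad(\zeta,\tilde u)\in\mathcal C,\qquad\dot\vartheta>0\quad\text{a.e.}$$
So $\vartheta$ maps $[t_0,t_1]$ onto $[t_0,t_1-\delta]$ and has an absolutely continuous inverse. Thus $z_\delta=\zeta\circ\vartheta^{-1}$ is a trajectory. Continue it by the projected integral curve of $Y$, which ends at $z(t_1)$.

It remains to check convergence. For each continuous vector function $h$,
$$\int_{t_0}^{t_1-\delta}|\dot z_\delta-h|\,dt=\int_{t_0}^{t_1}|\dot\zeta-\dot\vartheta\,h(\vartheta)|\,ds\longrightarrow\int_{t_0}^{t_1}|\dot z-h|\,dt.$$
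Take $h$ close to $\dot z$ in $L^1$. Since the velocity on $[t_1-\delta,t_1]$ is uniformly bounded, $z_\delta\to z$ in $W^{1,1}$. ∎

### Proof of Theorem 1.1

(a) With $\omega_1=\omega_2$, the arc $z_\delta$ is a trajectory, and its state and control are analytic on $(t_1-\delta,t_1)$. Any trajectory can thus be given an analytic piece inside any interval $J$, by a change supported in $J$ and arbitrarily small in $W^{1,1}$.

Enumerate the rational open subintervals of $(0,T)$ as $J_1,J_2,\dots$. At step $k$, do nothing if $J_k$ meets one of the open analytic pieces already created. Otherwise create one in $J_k$, by a change of $W^{1,1}$ size less than $\varepsilon2^{-k}$, supported in a subinterval of length less than $2^{-k}$. Earlier pieces are never disturbed.

The arcs converge in $W^{1,1}$. By the Borel–Cantelli lemma, the state, velocity and control at almost every time are eventually constant. The limit is therefore a trajectory, even if $\mathcal C$ is not closed. It is densely analytic. Since $z(0)$ and $z(T)$ are unchanged, so are the endpoints and the cost.

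(b) For a strict local solution, the process given by (a) for small $\varepsilon$ must be the solution itself.

Now let the problem be strictly convex, and take the model above for a local solution and an arbitrary interval $J$. Suppose that $\Omega$ contains two distinct points $\omega_1,\omega_2$. On the last piece of $z_\delta$ we have
$$\dot z_\delta=\tfrac12F(z_\delta,u^1)+\tfrac12F(z_\delta,u^2),$$
where $u^1,u^2$ are bounded admissible controls, distinct at each time by the injectivity of $\mathbf u$. The admissible control $\frac12(u^1+u^2)$ generates the same $x$ at strictly lower cost. For small $\delta$ this contradicts local optimality.

Hence $\Omega$ is a single point. Then $\gamma$ is an integral curve of one analytic field, so $z$ and $u$ are analytic on $I\subset J$.

(c) On a compact interval of analyticity the control is bounded, and the process locally solves the problem with its own endpoints fixed. The classical maximum principle applies there. ∎

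## 3 A universal system

We now prove Theorem 1.2. The system will be able to emit a pulse on an interval $(a/q,(a+1)/q)$. During a pulse, two oscillators check that $a$ and $q$ are integers. A third reads two things from a real parameter $\theta$: whether the interval is permitted, and an approximate value that $\int_0^tu_1$ must have there. The terminal point will force every permitted pulse to occur.

### The system

Consider real variables $t,\theta,c,\xi,\rho,Z$ and
$$y=(a,q,k,b,\sigma_1,\sigma_2,\sigma_3,\kappa,\zeta_1,\zeta_2,\zeta_3)\in\mathbb R^8\times\mathbb C^3=\mathbb R^{14}.$$
Put $\tau=qt-a$, $j=q^2+a$, and
$$g_0=\tau^2+(\kappa-1)^2+|\zeta_1-1|^2+|\zeta_2-1|^2+|\zeta_3-1|^2,$$
$$\begin{aligned}g_1={}&(\tau-1)^2+(\kappa-k)^2+|\zeta_1-1|^2+|\zeta_2-1|^2\\&+(\operatorname{Im}\zeta_3-\sigma_2^2)^2+\big(q^2(\operatorname{Re}\zeta_3-b)^2+\sigma_3^2-1\big)^2.\end{aligned}$$
During a pulse we want the following relations to hold:
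$$\begin{gathered}\dot a=\dot q=\dot k=\dot b=\dot\sigma_1=\dot\sigma_2=\dot\sigma_3=0,\qquad\dot\kappa=qj^2\kappa,\\ \dot\zeta_1=2\pi iq^2\zeta_1,\qquad\dot\zeta_2=2\pi iaq\zeta_2,\qquad\dot\zeta_3=i\theta kq\zeta_3,\end{gathered}\tag{5}$$
$$q\sigma_1^2=1,\qquad b=c\xi,\qquad k^M\rho=\tau^2(1-\tau)^2,\qquad k^M\tau^2(1-\tau)^2Z=(g_0g_1)^2.\tag{6}$$
Here $M$ is an absolute positive integer, fixed in Lemma 7.

Introduce $A=(\rho,Z,Y)\in\mathbb R^{16}$ and $A'=(\rho',Z',Y')\in\mathbb R^{16}$. In each real equation of (5) and (6), substitute
$$y=Y/\rho,\qquad\dot y=(\rho Y'-\rho'Y)/\rho^2.$$
Multiply the difference of the two sides by a power of $\rho$ large enough to give a polynomial divisible by $\rho$. Let $P$ be the sum of the squares of these polynomials. Then $P\ge0$, and $P=0$ exactly when $\rho=0$ or the substituted relations hold.

System (3) is
$$\begin{gathered}\dot t=1,\quad\dot\theta=\dot c=0,\quad\dot\xi=u_1,\quad\dot A=A',\quad\dot A'=(u_2,\dots,u_{17}),\\ \dot r_0=P,\qquad\dot r_1=\rho,\qquad\dot r_2=Y_5+Y_6+Y_7.\end{gathered}$$
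It has $39$ state variables. Where $\rho\neq0$, the last equation reads $\dot r_2=\rho(\sigma_1+\sigma_2+\sigma_3)$.

### The initial point

For an open dense $O\subset(0,1)$, let $\mathcal D(O)$ be the family of maximal open dyadic intervals whose closures lie in $O$. These intervals are disjoint, locally finite in $O$, and cover $O$ up to a countable set. Each component of $O$ contains infinitely many of them, and so does each neighborhood of a point of $[0,1]\setminus O$.

Let $\varphi$ vanish a.e. on $O$, and write $\mathcal D=\mathcal D(O)$. The function $\Phi(t)=\int_0^t\varphi$ is constant on each component of $O$. Denote its value on $I\in\mathcal D$ by $\Phi_I$. Choose $c>0$ with $|c\Phi|\le\frac12$.

For integers $0\le a<q$, the interval $I=(a/q,(a+1)/q)$ is determined by its *index* $j=q^2+a$. If $j$ is the index of some $I\in\mathcal D$, put
$$d_j=c\Phi_I+i\sqrt{1-c^2\Phi_I^2}.$$
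For all other $j\ge1$ put $d_j=-i$. Let $k_j=e^{j^2}$.

**Lemma 5.** *There is $\theta\in[0,3]$ such that $|e^{i\theta k_j}-d_j|\le1/(2j)$ for all $j\ge1$.*

*Proof.* Choose successively $\theta_j\in[0,2\pi/k_j)$ with $e^{i(\theta_1+\dots+\theta_j)k_j}=d_j$. Put $\theta=\sum\theta_j$, which is less than $3$. The error at index $j$ is at most
$$2\pi\sum_{l>j}e^{j^2-l^2}\le7e^{-2j-1}\le\frac1{2j}.\qquad∎$$

The point $x_0$ has these values of $\theta$ and $c$, and all its other coordinates are zero.

### The pulses

**Lemma 6.** *Consider a trajectory from $x_0$ with $\rho(1)=r_0(1)=0$. Every component $I$ of $\{\rho\ne0\}$ belongs to $\mathcal D$. On $I=(a/q,(a+1)/q)$, the function $\xi$ is constant, $|c\xi-c\Phi_I|\le2/q$, and*
$$\begin{gathered}k=k_j,\quad\kappa=e^{j^2\tau},\quad\zeta_1=e^{2\pi iq\tau},\quad\zeta_2=e^{2\pi ia\tau},\quad\zeta_3=e^{i\theta k\tau},\\ \sigma_1^2=1/q,\qquad\sigma_2^2=\sin\theta k,\qquad\sigma_3^2=1-q^2(\cos\theta k-b)^2.\end{gathered}\tag{7}$$

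*Proof.* We have $P\equiv0$, so (5) and (6) hold on $I$. In particular $a,q,k,b,\sigma_l$ and $\xi$ are constant there, and $y$ extends continuously to $\overline I$.

By (6), $q>0$, so $\tau$ is strictly increasing and $k\ne0$. Since $\rho$ vanishes at both ends of $I$, we have $\tau=0$ at the left end and $\tau=1$ at the right. Since $Z$ is bounded, $g_0g_1$ vanishes at both ends.

At the left end $g_1\ge1$, so $g_0=0$. This gives the formulas for $\kappa$ and the $\zeta_l$. At the right end $g_0\ge1$, so $g_1=0$. It follows that $q$ and $a$ are integers and that the rest of (7) holds. Also $0\le a<q$, because $I\subset(0,1)$.

Since $\sin\theta k_j\ge0$, Lemma 5 excludes $d_j=-i$. Thus $I\in\mathcal D$. Finally,
$$|b-c\Phi_I|\le|b-\cos\theta k_j|+\frac1{2j}\le\frac2q.\qquad∎$$

**Lemma 7.** *For a suitable absolute $M$, there is a trajectory from $x_0$ with $u_1=\varphi$, with $|u_i|\le1$ for $i\ge2$, and with $A(1)=A'(1)=0$ and $r_0(1)=0$. Every $I\in\mathcal D$ is a component of its set $\{\rho\neq0\}$, and $\sigma_1,\sigma_2,\sigma_3\ge0$ on each of them.*

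*Proof.* Take $\xi=\Phi$. On each $I\in\mathcal D$, define $y,\rho,Z$ by (6) and (7), with $b=c\Phi_I$ and $\sigma_l\ge0$. Lemma 5 ensures that the square roots exist. Then (5) holds, $g_0$ vanishes at $\tau=0$, and $g_1$ vanishes at $\tau=1$. Both zeros are at least double, since $g_0$ and $g_1$ are sums of squares. Hence
$$h=\frac{g_0g_1}{\tau(1-\tau)}$$
is analytic on $\overline I$ and vanishes at both ends, and $Z=k^{-M}h^2$. Therefore $A=(\rho,Z,\rho y)$ and $\dot A$ vanish at both ends of $I$.

We have $k\ge e$ and $a,q,j^2\le k$. Consequently the entries of $y$, the function $g_0g_1$, and their first three $\tau$-derivatives are bounded by an absolute power of $k$. Writing
$$h=\frac{g_0g_1}{\tau}+\frac{g_0g_1}{1-\tau}$$
and using Taylor's formula, we get a bound of the same kind for $h$ and its first two derivatives. Since $d/dt=q\,d/d\tau$, we obtain $|\ddot A|\le k^{C-M}$, with an absolute constant $C$ independent of $M$. Fix $M\ge C$.

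Set $(u_2,\dots,u_{17})=\ddot A$ on the intervals of $\mathcal D$, and zero elsewhere. Both $\ddot A$ and $\dot A$ have integral zero over each interval. Integration therefore reproduces the given $A$ on those intervals, and gives $A=A'=0$ elsewhere. Along this trajectory $P\equiv0$. ∎

### Proof of Theorem 1.2

Let $x_1$ be the terminal point of the trajectory of Lemma 7. Consider any trajectory from $x_0$ to $x_1$. Its duration is $1$, since $t$ is a coordinate, and Lemma 6 applies to it.

A pulse on $I$ contributes the positive amount $\int_I\rho=1/(30qk_j^M)$ to $r_1(1)$. This amount depends only on $I$. The value of $r_1(1)$ therefore forces a pulse on every $I\in\mathcal D$.

It follows that $\dot\xi=0$ a.e. on $O$, so $\xi-\Phi$ is constant on each component of $O$. By Lemma 6, this constant is at most $2/(cq)$ in absolute value for arbitrarily large $q$. Hence $\xi=\Phi$ on $O$, and by density on $[0,1]$. Thus $u_1=\varphi$.

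On each $I$, formulas (6) and (7) now determine everything except the signs of the $\sigma_l$. We have
$$r_2(1)=\sum_{I\in\mathcal D}(\sigma_1+\sigma_2+\sigma_3)\int_I\rho.$$
Indeed, $A$ vanishes at the ends of the intervals, and hence off their dense union. Comparison with Lemma 7 forces every $\sigma_l$ to be nonnegative. So $A$ is determined, and with it the remaining controls. ∎

### Proof of Corollary 1.3

A unique solution is strict, so necessity follows from Theorem 1.1.

For the converse, let $O=(0,1)\setminus K$. In each $I\in\mathcal D(O)$ choose a compact nowhere dense set $E_I$ of measure $|I|^3$, and put
$$\varphi=\sum_I|I|^{-1}\mathbf 1_{E_I}.$$
This function belongs to $L^2$, vanishes on an open dense set, and is locally bounded on $O$. Moreover, $\int_{E_I}\varphi^3=1$ for every $I$. Let $x_0,x_1$ be given by Theorem 1.2.

For each coordinate $x^l$ of (3), adjoin a complex state $w_l$ with
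$$\dot w_l=iu_1^3w_l,\qquad w_l(0)=w_l(1)=0,$$
and add $u_1^4\operatorname{Re}w_l$ to the equation for $x^l$. Along any process $|w_l|$ is constant, so $w_l\equiv0$. With $L=|u|^2$, the enlarged problem therefore has exactly one feasible process. The maximum principle holds near each point of $O$, because the control is locally bounded there.

Suppose that it holds on an interval around $t_*\in K$. Let $p$ and $\psi_l$ be the adjoints of $x$ and $w_l$. The adjoint equations are
$$\dot p=-Df_0(x)^{\mathsf T}p,\qquad\dot\psi_l=i\varphi^3\psi_l-\varphi^4p_l.$$
If $p_l(t_*)\ne0$, then $|\dot\psi_l|\ge\varphi^3$ on infinitely many of the sets $E_I$ near $t_*$. This contradicts the summability of $\dot\psi_l$. So $p(t_*)=0$, and hence $p\equiv0$.

Now $|\psi_l|$ is constant and $|\dot\psi_l|=\varphi^3|\psi_l|$, so $\psi_l\equiv0$ as well. Thus $\lambda_0=1$, and the maximum condition gives $u=0$ a.e. near $t_*$. This is false. ∎

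## 4 A system with one input

We prove Theorem 1.4. Pulses will again be confined to intervals around rational numbers. Their parameters must now be recovered from the derivatives of a single function.

For $y=(t,a,\nu,\xi_1,\eta_1,\xi_2,\eta_2)\in\mathbb R^7$ with $\nu\ne0$, put
$$\mu=\frac{\varepsilon^2}{\nu^3},\qquad\lambda_1=\frac{\nu^4}{\varepsilon^2},\qquad\lambda_2=a^2\lambda_1,\qquad g=\big((t-a)^2-\mu\big)^2+2-\xi_1-\xi_2.$$
Let $\mathcal Y$ be the set defined by
$$\eta_l^2=\lambda_l(1-\xi_l^2)\quad(l=1,2),\qquad\nu a(a^2-1)g\ne0.\tag{8}$$
Consider the flow
$$\dot t=1,\qquad\dot a=\dot\nu=0,\qquad\dot\xi_l=\eta_l,\qquad\dot\eta_l=-\lambda_l\xi_l.\tag{9}$$
Along an orbit starting in $\mathcal Y$, each $\xi_l$ is a cosine of amplitude $1$ and frequency $\sqrt{\lambda_l}$. In particular $g\ge0$. Put $\rho=(g/\lambda_1)^7$, and define the rational map
$$\mathcal J(y)=(t,\rho,\dot\rho,\dots,\rho^{(13)})\in\mathbb R^{15},$$
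where derivatives are taken along (9).

**Lemma 8.** *The restriction of $\mathcal J$ to $\mathcal Y$ has a rational left inverse $\mathcal R$, regular on $\mathcal J(\mathcal Y)$ and independent of the last coordinate. There are polynomials $P\ge0$ and $\Delta$ such that*
$$\mathcal J(\mathcal Y)=\{P=0,\ \Delta\ne0\},$$
*and $\Delta=0$ wherever $\rho=0$.*

*Proof.* Since $\dot g/g=\dot\rho/(7\rho)$, the ratios $g^{(i)}/g$ for $i\le12$ are rational in $\rho,\dots,\rho^{(12)}$. Write $g=Q+G$, where $G=-\xi_1-\xi_2$ and $Q$ is the quartic part. Then $G^{(i)}=g^{(i)}$ for $i\ge5$, and
$$G^{(4)}+(\lambda_1+\lambda_2)\ddot G+\lambda_1\lambda_2G=0.\tag{10}$$

The function $G^{(5)}$ is a sum of four exponentials with distinct exponents and nonzero coefficients. Hence the Hankel matrix $(G^{(5+i+l)})_{0\le i,l\le3}$ is invertible. The derivatives of (10) of orders $5,\dots,8$ therefore determine its coefficients as rational functions of the known ratios.

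Using (10) downwards, we recover $G^{(i)}/g$ for $i\le4$, and so $Q^{(i)}/g$. The identities
$$Q^{(4)}=24,\qquad Q^{(3)}=24(t-a),\qquad\ddot Q=12(t-a)^2-4\mu$$
give $g$, $a$ and $\mu$. Next $\lambda_1=(\lambda_1+\lambda_2)/(1+a^2)$ and $\nu=\lambda_1\mu$. Since $\lambda_1\ne\lambda_2$, the values $G,\dots,G^{(3)}$ determine the $\xi_l$ and $\eta_l$. This defines $\mathcal R$, and no divisor vanishes on $\mathcal J(\mathcal Y)$.

The points at which this procedure involves no division by zero, and produces a $y$ satisfying the last condition of (8), form a set $\{\Delta\ne0\}$. The first divisor is $\rho$. Within this set, $\mathcal J(\mathcal Y)$ is defined by the two equations of (8) for $y=\mathcal R(x)$, together with $\mathcal J(\mathcal R(x))=x$. Clear denominators, and let $P$ be the sum of the squares. ∎

**Proof of Theorem 1.4.** With $x=(t,\rho_0,\dots,\rho_{13})$, consider the system
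$$\dot t=1,\quad\dot\rho_i=\rho_{i+1}\ \ (i\le12),\quad\dot\rho_{13}=Cu,\quad\dot r_0=P\Delta^2,\quad\dot r_1=\Delta^2,$$
where the constant $C$ is chosen below. It starts at the origin.

Suppose that $r_0$ and all the $\rho_i$ vanish at time $1$. Let $I$ be a component of $\{t:\Delta(x(t))\ne0\}$. On $I$ we have $x\in\mathcal J(\mathcal Y)$. Since $\mathcal R$ is independent of $\rho_{13}$, the derivative of $y=\mathcal R(x)$ is a function of $x$ alone. It is therefore the same as for the orbit of (9) through that point. So $y$ follows (9) on $I$.

At each end of $I$ we have $\Delta=0$, so the orbit must leave $\mathcal Y$ there. This means that $g=0$, that is,
$$(t-a)^2=\mu,\qquad\xi_1=\xi_2=1.$$
Hence $I$ has center $a$ and length $2\sqrt\mu$, and both cosines complete a whole number of periods on it. Thus $\sqrt\nu=\pi q$ and $aq\in\mathbb Z$ for some positive integer $q$. In other words, $I$ is one of the intervals
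$$\Big(a-\frac{\varepsilon}{(\pi q)^3},\ a+\frac{\varepsilon}{(\pi q)^3}\Big),\qquad q\ge2,\quad a\in\Big\{\frac1q,\dots,\frac{q-1}q\Big\}.\tag{11}$$
The sum of the lengths of all these intervals is less than $\varepsilon$. Every open subinterval of $(0,1)$ contains one of them.

Conversely, each interval (11) carries exactly one such pulse. In the variable $s=\sqrt{\lambda_1}\,(t-a+\sqrt\mu)\in[0,2\pi q]$, it is given by
$$g=\lambda_1^{-2}s^2(s-2\pi q)^2+2-\cos s-\cos as,\qquad\rho^{(14)}=\frac{d^{14}}{ds^{14}}\,g^7.$$
Since $\lambda_1\ge(2\pi q)^2$, we have $|\rho^{(14)}|\le C$ for an absolute constant $C$, which we use in the system. At both ends $g$ has a double zero, with $d^2g/ds^2\ge1$. So $\rho,\dots,\rho^{(13)}$ vanish there, while $\rho^{(14)}\ge14!/2^7>1$.

Every disjoint subfamily of (11) therefore gives a trajectory with $|u|\le1$, on taking $u=0$ off its intervals. At time $1$, this trajectory has all $\rho_i$ and $r_0$ equal to zero, and $r_1$ equal to the sum of the positive weights $\int_I\Delta^2$. The weights of all the intervals (11) are summable, because the states are uniformly bounded. Disjoint subfamilies form a closed subset of $\{0,1\}^{\mathbb N}$, on which the total weight is continuous. The total weight thus attains a maximum $r_*$. We take the terminal point $(1,0,\dots,0,r_*)$.

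For any control reaching this point, the components of $\{\Delta\ne0\}$ form a subfamily of maximal weight. Their union is dense, since otherwise another interval could be added. Its complement $K$ in $[0,1]$ has measure greater than $1-\varepsilon$.

Every point of $K$ lies in the closure of the set of endpoints of pulses. Hence $\rho_{13}=0$ on $K$, and $u=0$ a.e. on $K$. On the other hand, every neighborhood of a point of $K$ contains an interval on which $u\ge1/C$ a.e. Every representative of $u$ is therefore discontinuous at every density point of $K$. ∎

### Remarks

**The proofs.** Lifting a singular trajectory to the cotangent bundle in order to reduce the number of controls is Sussmann's idea [16], [17]. He also used a monotone extra coordinate to force a trajectory onto a prescribed set. The count of cubes and Lemma 3 are what allow us to treat constraints that are nonlinear, noncompact and dependent on the state. Gluing pulses that solve an algebraic differential equation goes back to Rubel [14]. Storing an arbitrary function in finitely many real parameters is an idea of Boshernitzan [4] and of Bournez and Pouly [5]. Those results concern approximation, whereas Theorem 1.2 reproduces the function exactly.

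**Tonelli's theorem.** Only one equation of (3), that for $r_0$, is nonlinear. With $L=|u|^2$ and the function $\varphi$ of Corollary 1.3, its unique optimal control is unbounded near every point of $K$. A single polynomial integral constraint is thus enough to destroy the full-measure theorem for linear dynamics [11].

**Scope.** The trajectories of Theorems 1.2 and 1.4 are abnormal extremals, with the multiplier dual to $r_0$. The failure of the maximum principle in Corollary 1.3 uses terms that are not affine in the control. We do not decide whether the exceptional set can have positive measure for a control-affine problem with polynomial data and a strictly convex coercive cost. Our examples also do not settle the full-measure question for sub-Riemannian minimizers. Under mixed constraints, Theorem 1.1 asserts regularity but not the existence of multipliers.
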